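\documentclass[11pt]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb,framed}
\usepackage[margin=1in]{geometry}

\makeatletter
\renewcommand{\section}{\@startsection{section}{1}{0pt}{-12pt}{5pt}{\large\bf}}
\renewcommand{\subsection}{\@startsection{subsection}{2}{0pt}{-12pt}{-5pt}{\normalsize\bf}}
\makeatother

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}

\title{Learning sums of structured random variables over discrete domains}
\author{Claude}
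\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S$ be a sum of arbitrarily many independent integer random variables, each of which, up to sign, is log-concave, is unimodal, or has monotone hazard rate. Unimodality is not preserved by addition: two unimodal summands can already produce any number of modes. We show that a quantitative substitute for unimodality does hold for $S$, with a constant that depends neither on the summands nor on their number. This has three consequences, each optimal up to constant factors.
\begin{itemize}
\item {\bf Few modes:} For every $m$, the distribution of $S$ is within total variation distance $O(1/m)$ of an $m$-modal distribution. Some sums of two monotone variables are $\Omega(1/m)$-far from every mixture of $m$ unimodal distributions.
\item {\bf Few bins:} If each summand lives on an interval of $n$ integers, then $S$ is $\eps$-close to a histogram with $O(\log(2+\eps n)/\eps)$ bins. For $\eps\ge 1/n$, a single monotone summand may need this many.
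\item {\bf Learning:} Any mixture of $k$ such sums can be learned, agnostically and in nearly linear time, from $O(k\log(2+\eps n)/\eps^3)$ samples. This is optimal for $\eps\ge 1/n$. Previous bounds that are independent of the number of summands were at least linear in $n$, even for $k=1$.
\end{itemize}
\end{abstract}

\section{Introduction}

\subsection{Background and motivation.}
Chan, Diakonikolas, Servedio and Sun \cite{CDSS13} studied three classes of distributions over $[n]=\{1,\dots,n\}$: log-concave, monotone hazard rate (MHR) and unimodal distributions. Members of each class are close to histograms with few bins, and this property passes to mixtures. They deduced that such mixtures can be learned in total variation distance from a number of samples that is at most logarithmic in $n$.

Mixing is one basic way to combine independent sources of randomness. Adding them is another, and here the three classes behave differently. The log-concave class and the MHR class are each closed under independent sums \cite{KG71,BMP63}, but the unimodal class is not. A claim of Lapin to the contrary was reproduced in the book of Gnedenko and Kolmogorov, and was refuted by its translator, Chung \cite{Chu53,GK54}. Sato \cite{Sat93} later showed that the sum of two i.i.d.\ unimodal variables can have any number of modes. This leads to the question that we answer here.
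\begin{quote}
\emph{How much of unimodality survives when arbitrarily many independent variables are added? In particular, is the sum harder to learn than a single summand?}
\end{quote}

A typical example is the total loss of an insurance portfolio, where each policy usually pays nothing and otherwise pays a claim with a decreasing distribution. The number of policies may be huge, and yet the total need not be near a Gaussian, because a few claims on very different scales can dominate it.

The histogram property of the summands does not answer the question. If $B_1,\dots,B_n$ are independent Bernoulli variables, then each $iB_i$ is a mixture of two point masses, and so is exactly a histogram with $O(1)$ bins. Nevertheless, learning $\sum_i iB_i$ to constant accuracy takes $\Omega(n)$ samples \cite{DDS12}. So two modes per summand are enough to lose the logarithmic sample complexity. We show that with one mode per summand nothing is lost.

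\begin{definition}\label{def:sum}
A \emph{structured sum} is the distribution of $X_1+\dots+X_N$, where $N$ is arbitrary and the $X_i$ are independent, finitely supported integer random variables, each of which is unimodal, MHR, or the negative of an MHR variable. The sum has \emph{width $n$} if each $X_i$ takes its values in some interval of $n$ integers.
\end{definition}

Log-concave summands are included, since they are unimodal. The support of a sum of width $n$ can have about $Nn$ points, but none of our sample or approximation bounds will involve $N$.

\subsection{A general structural theorem.}
A function is unimodal about a point $c$ if it never rises as one moves away from $c$. We measure the failure of this property one dyadic scale at a time. Let $d_s$ be the total rise at distance about $2^s$ from $c$, multiplied by $2^s$. Up to a constant factor, $d_s$ bounds the mass that must be added to remove these rises. Our main theorem says that even the square roots of these costs have a bounded sum.

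\begin{theorem}[informal statement]\label{thm:informal}
Every structured sum can be split into non-negative pieces, each with its own center, so that both the masses of the pieces and their values of $\sum_s\sqrt{d_s}$ decay at a universal rate.
\end{theorem}

The precise statement is Theorem~\ref{thm:main}. The square roots come from the following mechanism. A unimodal variable is uniform on a random interval that contains its mode. We group the outcomes according to the quantile of the \emph{longest} of these $N$ intervals. Within a group, $O(1)$ intervals are long on average, and the short ones only shift and smooth the sum at one common scale. Above that scale, a single long interval creates almost no rise. A rise needs \emph{two} long intervals, and so its cost is bounded by the square of a summable sequence.

\subsection{Applications of the general approach.}
All constants below are absolute.

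\smallskip\noindent{\bf Few modes.}
Our first application is a sharp approximate version of Lapin's claim. It involves neither the number of summands nor their width.

\begin{theorem}\label{thm:modes}
For every $m\ge1$, every structured sum is within total variation distance $O(1/m)$ of an $m$-modal distribution. Conversely, for every $m$, some sum of two i.i.d.\ variables with non-increasing mass function on $\{0,1,\dots\}$ is at distance at least $1/(128m)$ from every mixture of $m$ unimodal distributions.
\end{theorem}

An $m$-modal distribution is a mixture of $m$ unimodal ones, so the worst-case distance is $\Theta(1/m)$ for both notions. The upper bound also holds for arbitrary linear combinations of independent real variables with unimodal densities (Corollary~\ref{cor:real}).

\smallskip\noindent{\bf Few bins.}
Following \cite{CDSS13}, we call a distribution \emph{$(\eps,t)$-flat} if its domain has a partition into at most $t$ intervals such that averaging over each interval changes the distribution by at most $\eps$ in total variation distance.

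\begin{theorem}\label{thm:flat-informal}
Every structured sum of width $n$ is $(\eps,O(\log(2+\eps n)/\eps))$-flat.
\end{theorem}

This is the number of bins that Birg\'e's decomposition \cite{Bir87b} uses for one monotone distribution over $[n]$ when $\eps\geq 1/n$. The theorem also sharpens the bound $O(\log(n/\eps)/\eps)$ of \cite{CDSS13} for a single MHR distribution.

\smallskip\noindent{\bf Learning.}
Together with the histogram learner of \cite{ADLS17}, Theorem~\ref{thm:flat-informal} determines the sample complexity of structured sums and of their mixtures.

\begin{theorem}\label{thm:learn-informal}
Mixtures of $k$ structured sums of width $n$ can be learned to total variation distance $\eps$ from $O(k\log(2+\eps n)/\eps^3)$ samples, in time nearly linear in the number of samples. For $1/n\le\eps\le1/100$ this sample size is optimal, even if each sum has only one summand.
\end{theorem}

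\subsection{Related work.}
\noindent{\bf Learning sums:}
Sums of Bernoulli variables were treated in \cite{DDS12}, and sums of arbitrary independent variables of width $n$ in \cite{DDOST13}. For the latter class, Diakonikolas, Kane and Stewart \cite{DKS16} achieve $\tilde O(n/\eps^2)$ samples, and linear dependence on $n$ is necessary. To our knowledge this was also the best bound, uniform in $N$, for unimodal summands. De, Long and Servedio \cite{DLS18} consider summands whose supports have a small union.

The closest earlier result is in Section~2 of Kalavasis, Stavropoulos and Zampetakis \cite{KSZ22}. They learn sums of unimodal variables with a sample size independent of $N$, assuming that central moments are bounded and that the mass of each mode is bounded away from $1$. Their bound is polynomial in these parameters, and so polynomial in $n$ at width $n$. We need no assumption on the modes, and under moment assumptions our dependence is logarithmic (Section~\ref{sec:learn}).

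\smallskip\noindent{\bf Convolutions of unimodal distributions:}
A sum of two unimodal variables is unimodal if both are symmetric \cite{Win38} or if one is log-concave \cite{Ibr56,KG71}. Unimodality of high convolution powers of a fixed distribution is studied in \cite{BK82,OR85}. Olshen and Savage \cite{OS70} introduced a scale of $\alpha$-unimodality, on which a sum of $N$ unimodal real variables is $N$-unimodal. This property weakens as $N$ grows. We know of no earlier approximation by few modes that is uniform in the summands and their number.

\smallskip\noindent{\bf Techniques:}
The representation of unimodal distributions as mixtures of uniform ones goes back to Khinchin \cite{Khi38}. Splitting each summand into a typical small part and a rare large part is a device from Kolmogorov's uniform limit theorem \cite{Kol56}. Bins that grow with the distance from a mode are due to Birg\'e \cite{Bir87b}, and allocating bins in proportion to square roots of local errors is standard in nonlinear approximation. Our sample lower bound is Birg\'e's construction \cite{Bir87a}; its sharp discrete form for $k=1$ is due to Devroye and Reddad \cite{DR19}. The passage from approximation to learning follows \cite{CDSS13,CDSS14,ADLS17}. Our contribution is the structural theorem and the approximation bounds that it yields.

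\smallskip\noindent{\bf Paper Structure.}
Section~\ref{sec:prelims} fixes notation, and Section~\ref{sec:main} proves the structural theorem. Section~\ref{sec:modes} treats approximation by few modes. Section~\ref{sec:flat} treats histograms and learning.

\section{Preliminaries and notation}\label{sec:prelims}

Functions on $\Z$ are finitely supported unless we say otherwise, and intervals are intervals of integers. We write $f(A)=\sum_{x\in A}f(x)$, $t_+=\max(t,0)$ and $\dtv(p,q)=\frac12\|p-q\|_1$. The letter $C$ denotes absolute constants that may change from line to line. If $p$ is a distribution and $g\ge0$ is non-zero, then the triangle inequality gives
\begin{equation}\label{eq:normalize}
\dtv(p,\,g/\|g\|_1)\le\|p-g\|_1 .
\end{equation}

A non-negative function is \emph{unimodal} with mode $c$ if it is non-decreasing up to $c$ and non-increasing from $c$ on. It is \emph{$m$-modal} if $\Z$ can be split into at most $m$ intervals on each of which it is unimodal. For a distribution $p$, let $\bar P(x)=\sum_{y\ge x}p(y)$. We say that $p$ is \emph{MHR} if its hazard rate $H(x)=p(x)/\bar P(x)$ is non-decreasing on $\{\bar P>0\}$. On this set, $\bar P(x+1)=(1-H(x))\bar P(x)$.

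\smallskip\noindent{\bf Edges, shells and rises.}
An \emph{edge} is a half-integer $z$, and $\nabla f(z)=f(z+\frac12)-f(z-\frac12)$. Fix a center $c\in\Z$. For $x\ne c$, let $x'$ be the neighbor of $x$ that is nearer to $c$, and put
\[ D_cf(x)=f(x)-f(x'). \]
For $s\ge0$, the \emph{$s$-th shell} about $c$ is $A_s(c)=\{x:2^s\le|x-c|<2^{s+1}\}$. We assign the edge between $x$ and $x'$ to the shell of $x$. Thus each of the two halves of the $s$-th shell has $2^s$ points and $2^s$ consecutive edges. For $f\ge0$ define
\[
d_s(f,c)=2^s\sum_{x\in A_s(c)}(D_cf(x))_+,\qquad
e_s(f,c)=2^s\sum_{x\in A_s(c)}|D_cf(x)|,
\]
\[
\Phi_c(f)=\|f\|_1^{1/2}+\sum_{s\ge0}d_s(f,c)^{1/2}.
\]
We drop arguments when they are clear. Each $d_s$ is subadditive and positively homogeneous in $f$, and all of them vanish if and only if $f$ is unimodal with mode $c$.

\begin{definition}[Tame distribution]\label{def:tame}
A distribution $p$ is \emph{$K$-tame} if there are countably many functions $f_j\ge0$ and centers $c_j\in\Z$ such that
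\[ p=\sum_jf_j\qquad\text{and}\qquad\sum_j\Phi_{c_j}(f_j)^{1/2}\le K. \]
\end{definition}

Translations and reflections preserve this property. Since $\sum_j\|f_j\|_1=1$, necessarily $K\ge1$.

\subsection{Basic Tools.}
The rises of a function control its full variation.

\begin{lemma}\label{lem:variation}
For $f\ge0$ and $c\in\Z$, let $\kappa_c(f)=\sum_{x\ne c}|x-c|\,|D_cf(x)|$. Then
\begin{enumerate}
\item[(a)] $\sum_se_s\le\kappa_c(f)\le4\Phi_c(f)^2$;
\item[(b)] $e_s\le2f(A_{s-1})+2d_{s-1}+2d_s$ for $s\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $c=0$ and recall that $|t|=2t_+-t$. The first inequality in (a) is immediate. Summation by parts gives $-\sum_{x\neq0}|x|Df(x)=\|f\|_1+f(0)$. Hence $\kappa_0(f)\le4\sum_sd_s+2\|f\|_1\le4\Phi_0(f)^2$.

For (b), let $R=2^s$. By telescoping,
\[ \sum_{R\le x<2R}|Df(x)|\le2\sum_{R\le x<2R}(Df(x))_++f(R-1). \]
For each $y\in[R/2,R)$ we have $f(R-1)\le f(y)+\sum_{R/2\le x<R}(Df(x))_+$. Average over $y$, multiply by $R$, and add the same bound for the negative half of the shell.
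\end{proof}

We also use two classical facts.

\begin{fact}\label{fact:uniform}
Let $q$ be the distribution of a sum of independent variables that are uniform on intervals $I_1,\dots,I_N$. Then $q$ is unimodal and symmetric about its mean, and
\[ \max q\le C\Big(1+\sum_i(|I_i|-1)^2\Big)^{-1/2}. \]
\end{fact}
\begin{proof}
Convolution preserves symmetry and log-concavity \cite{KG71}. Let $h=q(x_0)=\max q$ and $\ell=\lceil2/h\rceil$. Unimodality gives $q(x_0\pm\ell)\le1/\ell\le h/2$, so log-concavity gives $q(x_0\pm x)\le h2^{-\lfloor x/\ell\rfloor}$ for $x\geq0$. The variance is therefore $O(h\ell^3)=O(h^{-2})$. It is also at least $\sum_i(|I_i|-1)^2/12$, and $h\le1$.
\end{proof}

\begin{fact}[\cite{BMP63}]\label{fact:mhr}
A sum of independent MHR variables is MHR.
\end{fact}

Appendix~\ref{app:mhr} gives the proof of Fact~\ref{fact:mhr} in its discrete form. Finally, we quote the learning algorithm that we will use.

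\begin{theorem}[{\cite[Theorem~1]{ADLS17}}, degree $0$]\label{thm:adls}
Let $p$ be any distribution over a known finite interval of integers. Given $t$ and $\eps$, one can draw $O(t/\eps^2)$ samples from $p$ and compute, in time $\tilde O(t/\eps^2)$, a piecewise constant function $h$ with $O(t)$ pieces such that, with probability at least $9/10$,
\[ \|p-h\|_1\le4\inf_g\|p-g\|_1+\eps. \]
Here $g$ ranges over the piecewise constant functions with $t$ interval pieces.
\end{theorem}

Running times count arithmetic operations on samples.

\section{Structured sums are tame}\label{sec:main}

This section proves the following precise form of Theorem~\ref{thm:informal}.

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ such that every structured sum is $K$-tame.
\end{theorem}

We first handle unimodal summands of which only a few are spread over long intervals. We then reduce general unimodal summands to that case, and finally bring in the MHR summands.

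\subsection{First scenario: few long intervals.}
In this scenario a single center suffices.

\begin{lemma}\label{lem:core}
Let $r\ge1$ be an integer. For $i\in[N]$, let $\xi_i\in\{0,1\}$ be a random bit, and let $I_i^0,I_i^1$ be random intervals that take finitely many values, contain $0$, and satisfy $|I_i^0|\le r\le|I_i^1|$. Suppose that these $3N$ objects are independent and that $\sum_i\E\xi_i\le1$. Given all of them, let the $2N$ variables $Y_i$ and $Z_i$ be independent and uniform on $I_i^0$ and $I_i^1$ respectively. Put
\[ B=\{i:\xi_i=1\},\qquad S=\sum_{i\notin B}Y_i+\sum_{i\in B}Z_i,\qquad f(x)=\Pr[S=x,\ B\ne\emptyset]. \]
Then $\Phi_c(f)\le C$ for some $c\in\Z$.
\end{lemma}

\begin{proof}
Let $G=\sum_{i=1}^NY_i$, and let $c$ be an integer nearest to $\E G$. Define
\[ W=\sum_{i=1}^N(|I_i^0|-1)^2,\qquad V=(r^2+W)^{1/2},\qquad\rho=(r^2+\E W)^{1/2},\qquad\Delta=|G-c|+r|B|. \]

\smallskip\noindent\emph{Step 1: the short intervals shift and smooth at the same scale $\rho$.} We claim that
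\begin{equation}\label{eq:moments}
\E\Delta^4\le C\rho^4\qquad\text{and}\qquad\E V^{-2}\le C\rho^{-2}.
\end{equation}
The $Y_i$ are independent and $|Y_i|\le|I_i^0|-1<r$. So $\Var\,G\le\E W$, and
\[ \E(G-\E G)^4\le3(\Var\,G)^2+4r^2\,\Var\,G\le7\rho^4. \]
All factorial moments of $|B|$ are at most $1$, so $\E|B|^4\le C$. This gives the first bound.

The second bound is clear if $\E W\le r^2$. Otherwise we use $\Var\,W\le r^2\,\E W$ and Chebyshev's inequality to get $\Pr[W<\E W/2]\le4r^2/\E W$. Since $V\ge r$ always, $\E V^{-2}\le2/\E W+4/\E W\le12/\rho^2$.

\smallskip\noindent\emph{Step 2: conditioning on the intervals.} Let $\F$ be generated by all the bits and intervals, and let $q$ be the conditional distribution of $S$ given $\F$. Then $f=\E[q\,\one_{B\ne\emptyset}]$, so
\begin{equation}\label{eq:convex}
d_s(f)\le\E[d_s(q)\,\one_{B\ne\emptyset}].
\end{equation}
Write $L_i=|I_i^1|$ and $\bar\Delta=\E[\Delta\mid\F]$. On the event $B\ne\emptyset$, let $i^*$ be the first index in $B$ that maximizes $L_i$, and put
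\[ L=L_{i^*},\qquad B'=B\setminus\{i^*\},\qquad\Lambda=\sum_{i\in B'}L_i,\qquad Q=S-Z_{i^*}. \]
Since $Q=G-\sum_{i\in B}Y_i+\sum_{i\in B'}Z_i$, we have
\begin{equation}\label{eq:Q}
\E\big[\,|Q-c|\ \big|\ \F\big]\le\bar\Delta+\Lambda .
\end{equation}
The summand $Z_{i^*}$ alone ensures that $\max q\le1/L\le1/r$. Since $|I_i^1|\ge|I_i^0|$, Fact~\ref{fact:uniform} gives $\max q\le C(1+W)^{-1/2}$. Together these yield $\max q\le C/V$. As $q$ is unimodal, $\|\nabla q\|_1=2\max q$. Fix $s$ and write $R=2^s$. We have shown that
\begin{equation}\label{eq:crude}
d_s(q)\le\min\{2R/L,\ CR/V\}.
\end{equation}
In particular, (\ref{eq:moments}) and (\ref{eq:convex}) give
\begin{equation}\label{eq:small}
d_s(f)\le CR/\rho .
\end{equation}

\smallskip\noindent\emph{Step 3: a distant rise needs two long intervals.} Put
\[ \psi_i=\min\{L_i/R,\ R/L_i\}^{1/2}\qquad\text{and}\qquad\Psi=\sum_{i,i'\in B,\ i\ne i'}\psi_i\psi_{i'} . \]
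We claim that on the event $B\ne\emptyset$,
\begin{equation}\label{eq:pointwise}
d_s(q)\le C\left(\frac{\bar\Delta}{R}+\frac{\bar\Delta^2}{RV}+|B|^2\,\Psi\right).
\end{equation}

Suppose first that $L\ge R/4$. Given $\F$ and $Q$, the variable $S$ is uniform on an interval of size $L$ that contains $Q$. For this uniform distribution, $D_c$ can be positive only at the point of the interval nearest to $c$, where it equals $1/L$. That point is within $|Q-c|$ of $c$. By subadditivity, Markov's inequality and (\ref{eq:Q}),
\[
d_s(q)\le\frac RL\Pr\big[\,|Q-c|\ge R\ \big|\ \F\big]
\le\frac RL\min\Big\{1,\frac{\bar\Delta+\Lambda}R\Big\}
\le\frac{4\bar\Delta}R+\sum_{i\in B'}\frac RL\min\Big\{1,\frac{L_i}R\Big\}.
\]
Because $L\geq R/4$, we have $\sqrt{R/L}\le4\psi_{i^*}$. We also have $\sqrt{R/L}\,\min\{1,L_i/R\}\le2\psi_i$ for $i\in B'$. This follows from $\sqrt{R/L}\le2$ when $L_i\le R$, and from $L\ge L_i$ when $L_i>R$. So the last sum is at most $8\Psi$, and (\ref{eq:pointwise}) holds.

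Now suppose that $L<R/4$, so that $R>4$. We may assume that $d_s(q)>0$, so $q(x)>q(x')$ for some $x\in A_s(c)$. Since $q$ is unimodal and symmetric about its mean $\mu$, the point $x$ is nearer to $\mu$ than $x'$ is. Hence $|\mu-c|>R-\frac12\ge3R/4$. On the other hand, $|\mu-c|\le\bar\Delta+\Lambda+L$ by (\ref{eq:Q}). It follows that $\bar\Delta\ge R/4$ or $\Lambda\ge R/4$.

If $\bar\Delta\ge R/4$, then (\ref{eq:crude}) gives $d_s(q)\le C\bar\Delta^2/(RV)$. If $\Lambda\ge R/4$, then $R\le4|B|L$, so (\ref{eq:crude}) gives $d_s(q)\le8|B|$. Moreover, $\psi_i\ge L_i/R$ for all $i\in B$, so
\[ \Psi\ge\frac LR\cdot\frac\Lambda R\ge\frac1{16|B|}. \]
Thus $d_s(q)\le128|B|^2\Psi$. This proves (\ref{eq:pointwise}).

\smallskip\noindent\emph{Step 4: summing over the shells.} By (\ref{eq:moments}) and the inequalities of Jensen and Cauchy--Schwarz,
\[ \E\bar\Delta\le C\rho\qquad\text{and}\qquad\E[\bar\Delta^2/V]\le(\E\Delta^4)^{1/2}(\E V^{-2})^{1/2}\le C\rho. \]
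Let $a_s=\sum_i\E[\xi_i\psi_i]$. By independence,
\[ \E[|B|^2\Psi]=\sum_{i\ne i'}\E[\xi_i\psi_i]\ \E[\xi_{i'}\psi_{i'}]\ \E\big[(2+|B\setminus\{i,i'\}|)^2\big]\le Ca_s^2 . \]
So (\ref{eq:convex}) and (\ref{eq:pointwise}) give $d_s(f)\le C(\rho/R+a_s^2)$. Combining this with (\ref{eq:small}),
\[ d_s(f)^{1/2}\le C\min\{2^s/\rho,\ \rho/2^s\}^{1/2}+Ca_s . \]
For every $y>0$ we have $\sum_s\min\{2^s/y,\,y/2^s\}^{1/2}\le C$. Taking $y=\rho$ bounds the sum of the first terms. Taking $y=L_i$ shows that $\sum_sa_s\le C\sum_i\E\xi_i\le C$. Since $\|f\|_1\le1$, we conclude that $\Phi_c(f)\le C$.
\end{proof}

\subsection{Second scenario: arbitrary unimodal summands.}
We now split the probability space according to the size of the longest interval. The point of using the maximum is that conditioning on an upper bound for it keeps the summands independent.

\begin{proposition}\label{prop:unimodal}
Let $p$ be the distribution of a sum $S$ of independent unimodal variables $X_1,\dots,X_N$. Then $p=\sum_{j\ge1}f_j$, where $f_j\ge0$ and $\Phi_{c_j}(f_j)\le C2^{-j/2}$ for suitable centers $c_j$. In particular, $p$ is $C$-tame.
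\end{proposition}
\begin{proof}
Translate each $X_i$ so that its mass function $p_i$ has mode $0$. We have $p_i=\int_0^{p_i(0)}\one_{\{p_i>u\}}\,du$, and each of these level sets is an interval containing $0$. So $X_i$ can be generated by choosing a random interval $I_i\ni0$ from a finite list and then a uniform point of $I_i$, independently for different $i$.

To break ties, put $T_i=|I_i|-\theta_i$, where the $\theta_i$ are uniform on $(0,1)$ and independent of each other and of everything else. Then $|I_i|=\lceil T_i\rceil$. The variable $T=\max_iT_i$ is positive and bounded, and its distribution function is continuous. So we can choose $t_0>t_1>\dots>0$ with $\Pr[T\le t_j]=2^{-j}$. For $j\ge1$ let
\[ f_j(x)=\Pr[S=x,\ t_j<T\le t_{j-1}] . \]
These functions sum to $p$.

Fix $j$ and condition on the event $\{T\le t_{j-1}\}=\bigcap_i\{T_i\le t_{j-1}\}$, which has probability $2^{1-j}$. Under this conditioning the triples $(I_i,\theta_i,X_i)$ remain independent, and $X_i$ remains uniform on $I_i$ given $(I_i,\theta_i)$. The bits $\xi_i=\one_{T_i>t_j}$ satisfy $\prod_i(1-\E\xi_i)=1/2$, so $\sum_i\E\xi_i\le\ln2$.

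Put $r=\lceil t_j\rceil$. For $b\in\{0,1\}$, let $I_i^b$ be an independent interval with the conditional distribution of $I_i$ given $\xi_i=b$. (If $\xi_i=1$ has probability zero, take $I_i^1=[0,r-1]$.) Then $|I_i^0|\le r\le|I_i^1|$. The conditional distribution of $(S,\xi_1,\dots,\xi_N)$ is now the one in Lemma~\ref{lem:core}, and $\{T>t_j\}$ is the event $B\ne\emptyset$. Therefore $f_j=2^{1-j}f$ with $\Phi_{c_j}(f)\le C$ for some $c_j$. The claim follows because $\Phi_c(\lambda f)=\sqrt\lambda\,\Phi_c(f)$.
\end{proof}

\subsection{Main result (third scenario): unimodal and MHR summands.}
By Fact~\ref{fact:mhr}, all MHR summands of the same sign can be merged into one. It remains to show that a single MHR distribution is tame, and that one convolution costs only a constant factor.

\begin{lemma}\label{lem:mhr}
Every MHR distribution $p$ is $C$-tame.
\end{lemma}
\begin{proof}
For $j\ge1$, consider the interval $J=\{x:2^{-j}<\bar P(x)\le2^{1-j}\}$. If it is non-empty, let $f_j=p\one_J$ and $c=\max J$. The $f_j$ sum to $p$, and $\|f_j\|_1\le2^{1-j}$. The difference $D_cf_j(x)$ can be positive only when $x\in J$ and $x<c$. For such $x$, the MHR property gives
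\[ D_cf_j(x)=p(x)-p(x+1)\le H(x)\big(\bar P(x)-\bar P(x+1)\big)=H(x)^2\bar P(x)\le2^{1-j}H(x)^2 . \]
For $y\ge1$, let $\beta(y)=H(c-y)$ if $c-y\in J$, and let $\beta(y)=0$ otherwise. Then $\beta$ is non-increasing, so $d_s(f_j,c)\le2^{1-j}4^s\beta(2^s)^2$. Also $\prod_y(1-\beta(y))\ge\bar P(c)/2^{1-j}>1/2$, and hence
\[ \sum_s2^s\beta(2^s)\le2\sum_y\beta(y)\le2\ln2. \]
Thus $\Phi_c(f_j)\le C2^{-j/2}$.
\end{proof}

\begin{lemma}\label{lem:conv}
For all $f,g\ge0$ and $a,b\in\Z$, we have $\Phi_{a+b}(f*g)\le C\,\Phi_a(f)\,\Phi_b(g)$.
\end{lemma}
\begin{proof}
Take $a=b=0$. We have $d_0(f*g)\le\|f*g\|_1=\|f\|_1\|g\|_1$. Now fix $s\ge1$ and let $R=2^s$. Let $f_0$ be the restriction of $f$ to $\{|x|<R/4\}$, let $f_1=f-f_0$, and split $g$ in the same way. Then
\[ f*g=f_0*g+f*g_0-f_0*g_0+f_1*g_1 . \]
The function $f_0*g_0$ vanishes on $\{|x|\ge R-1\}$, so it does not affect $d_s$.

If $x\in A_s$ and $|y|<R/4$, then $x-y$ has the sign of $x$ and lies in $A_{s-1}\cup A_s\cup A_{s+1}$. So $D(f_0*g)(x)=\sum_yf_0(y)Dg(x-y)$, and
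\[ d_s(f_0*g)\le2\|f\|_1\big(d_{s-1}(g)+d_s(g)+d_{s+1}(g)\big). \]
The square roots of these bounds sum to at most $C\Phi_0(f)\Phi_0(g)$. The term $f*g_0$ is symmetric.

For the last term, let $\tau_s(f)=R\sum_{|x|>R/4}|Df(x)|$. Telescoping from infinity shows that $\|f_1\|_\infty\le\tau_s(f)/R$ and $\|\nabla g_1\|_1\le2\tau_s(g)/R$. The shell $A_s$ has $2R$ points, so
\[ d_s(f_1*g_1)\le2R^2\|f_1\|_\infty\|\nabla g_1\|_1\le4\tau_s(f)\tau_s(g). \]
By Lemma~\ref{lem:variation}(a), $\sum_s\tau_s(f)\le8\kappa_0(f)\le32\Phi_0(f)^2$, and likewise for $g$. The Cauchy--Schwarz inequality gives $\sum_s(\tau_s(f)\tau_s(g))^{1/2}\le32\Phi_0(f)\Phi_0(g)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $p=\sum_jf_j$ is $K$-tame and $p'=\sum_lg_l$ is $K'$-tame. Lemma~\ref{lem:conv}, applied to the pieces $f_j*g_l$, shows that $p*p'$ is $CKK'$-tame. By Fact~\ref{fact:mhr}, a structured sum is the distribution of $U+M_1-M_2$, where the three terms are independent, $U$ is a sum of independent unimodal variables, and $M_1,M_2$ are MHR. Each term is $C$-tame, by Proposition~\ref{prop:unimodal} or Lemma~\ref{lem:mhr}. Two convolutions finish the proof.
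\end{proof}

\section{Approximating structured sums by $m$-modal distributions}\label{sec:modes}

In this section we prove Theorem~\ref{thm:modes}. We begin with some terminology that Section~\ref{sec:flat} will also use.

We build a partition of $\Z$ by \emph{cutting} finitely many edges, and we call the resulting intervals \emph{blocks}. Let $\ell^-(z)$ be the distance from an edge $z$ to the nearest cut at or to the left of $z$. Define $\ell^+(z)$ in the same way on the right.

Let $E$ be a run of $\lambda$ consecutive edges and let $u\ge1$ be real. To \emph{$u$-subdivide} $E$ is to cut its first edge, every $(\lfloor\lambda/u\rfloor+1)$-th edge after that, and its last edge. This makes at most $u+2\le3u$ cuts, and afterwards $\ell^\pm\le\lambda/u$ on $E$. For $u<1$, to $u$-subdivide means to do nothing. A shell is subdivided by subdividing each of its halves.

\begin{observation}\label{obs:shell}
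Suppose that both edges next to $c$ are cut, and let $u>0$. Then $u$-subdividing the $s$-th shell about $c$ makes at most $6u$ cuts. Afterwards every edge $z$ of that shell satisfies $\ell^-(z)\le2^{s+1}/u$ if $z>c$, and $\ell^+(z)\le2^{s+1}/u$ if $z<c$.
\end{observation}

For $u<1$ the bound comes from the cuts next to $c$.

Now let $p=\sum_jf_j$ be $K$-tame, and write $\phi_j=\Phi_{c_j}(f_j)$. Then $\sum_j\phi_j^{1/2}\le K$ and $\sum_j\phi_j\le K^2$. Given $m>K^2$, call $j$ \emph{heavy} if $\phi_j\ge1/m$, and let $f$ be the sum of the heavy pieces. There are at most $K\sqrt m$ heavy indices, and
\begin{equation}\label{eq:light}
\|p-f\|_1\le\sum_{j:\,\phi_j<1/m}\phi_j^2\le K^2/m .
\end{equation}
In particular, some index is heavy.

\subsection{Constructing a piecewise monotone approximation.}
Between two centers, the pieces disagree about whether the approximation should fall or rise. We settle this by weighted distance. With $l$ ranging over the heavy indices and $\min\emptyset=\infty$, call an edge $z$ \emph{falling} if
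\[ \min_{l:\,c_l<z}\frac{z-c_l}{\phi_l}\ \le\ \min_{l:\,c_l>z}\frac{c_l-z}{\phi_l}, \]
and call it \emph{rising} otherwise. Between consecutive heavy centers the left side increases and the right side decreases, so the type changes at most once there. Edges to the left of all heavy centers are rising, and edges to the right of all of them are falling.

For heavy $j$ and $l$, let $E_{jl}$ be the set of edges $z$ between $c_j$ and $c_l$ such that $|z-c_l|/\phi_l\le|z-c_j|/\phi_j$. If it is non-empty, it is a run that starts next to $c_l$. Its last edge is at distance $|E_{jl}|-\frac12$ from $c_l$ and is the one nearest to $c_j$. Therefore
\begin{equation}\label{eq:run}
|E_{jl}|\le2(\phi_l/\phi_j)\,|z-c_j|\qquad\text{for all }z\in E_{jl}.
\end{equation}

\begin{framed}
\noindent Procedure \textsc{Monotone-Blocks}:

\noindent{\bf Input:} pieces $f_j$ and centers $c_j$ of a $K$-tame distribution; parameter $m>K^2$
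\begin{enumerate}
\item Cut both edges next to each heavy center. Cut each edge whose type differs from that of the preceding edge.
\item For each heavy $j$ and each $s$, $u$-subdivide the $s$-th shell about $c_j$, with $u=m\sqrt{d_s(f_j,c_j)}$.
\item For each ordered pair of heavy indices $j,l$, $u$-subdivide $E_{jl}$, with $u=m\sqrt{\phi_j\phi_l}\ge1$.
\end{enumerate}
\end{framed}

\begin{theorem}\label{thm:blocks}
\textsc{Monotone-Blocks} produces at most $14K^2m$ blocks. There is a distribution $q$ that is monotone on each block and satisfies $\dtv(p,q)\le21K^2/m$.
\end{theorem}
\begin{proof}
The three steps make at most $4K\sqrt m$, $6K^2m$ and $3K^2m$ cuts respectively, which gives the first claim.

By Step~1, all edges inside a block have the same type. A block with falling edges is bounded on the left, and a block with rising edges is bounded on the right. On a block with falling edges, put
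\[ g(x)=f(x)+\sum_{z>x,\ z\text{ inside the block}}(\nabla f(z))_+ . \]
This function is non-negative and non-increasing on the block, and an edge $z$ adds mass exactly $\ell^-(z)(\nabla f(z))_+$. Define $g$ symmetrically on blocks with rising edges, and let $g=f$ on singleton blocks. The mass added by the falling edges is at most
\[ \sum_{j\text{ heavy}}\ \sum_{z\text{ falling}}\ell^-(z)\,(\nabla f_j(z))_+ . \]

Consider first the terms with $z>c_j$. Here $(\nabla f_j(z))_+$ is a rise away from $c_j$. By Step~2 and Observation~\ref{obs:shell}, the $s$-th shell about $c_j$ contributes at most $2\sqrt{d_s(f_j,c_j)}/m$. These terms total at most $2\sum_j\phi_j/m\le2K^2/m$.

Next, a falling edge $z<c_j$ lies in $E_{jl}$ for some heavy $l$, by the definition of falling. By Step~3, (\ref{eq:run}) and Lemma~\ref{lem:variation}(a), the run $E_{jl}$ contributes at most
\[ \frac{2\phi_l/\phi_j}{m\sqrt{\phi_j\phi_l}}\sum_z|z-c_j|\,|\nabla f_j(z)|\le\frac{2\phi_l/\phi_j}{m\sqrt{\phi_j\phi_l}}\cdot4\phi_j^2=\frac{8\sqrt{\phi_j\phi_l}}m . \]
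These terms total at most $8K^2/m$.

The rising edges obey the same bounds. With (\ref{eq:light}) we get $\|p-g\|_1\le21K^2/m$. By (\ref{eq:normalize}) we may take $q=g/\|g\|_1$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:blocks} give the upper bound in Theorem~\ref{thm:modes} after rescaling $m$; for $m=O(1)$ that bound is trivial. Since the width plays no role, the result passes to the real line.

\begin{corollary}\label{cor:real}
The density of any non-trivial linear combination of independent real random variables with unimodal densities is within total variation distance $C/m$ of an $m$-modal density.
\end{corollary}
\begin{proof}
Drop the zero coefficients and absorb the others into the variables $X_1,\dots,X_N$. Conditioning each $X_i$ on a long interval keeps it unimodal and changes the sum arbitrarily little, so assume that they are bounded.

For $\delta>0$ the variables $\lfloor X_i/\delta\rfloor$ are unimodal. Indeed, the cell masses are monotone on each side of the cell containing the mode, and that cell has at least the smaller of the masses of its two neighbors. Let $U$ be an independent uniform variable on $[0,1)$. By the upper bound in Theorem~\ref{thm:modes}, the density of $\delta(U+\sum_i\lfloor X_i/\delta\rfloor)$ is within $C/m$ of an $m$-modal density.

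Let $g$ be the density of $X_1$, and let $g_\delta$ be its average over the cells of length $\delta$. The $L_1$ distance between the density just considered and that of $\sum_iX_i$ is at most
\[ \|g_\delta-g\|_1+\sup_{|t|\le N\delta}\|g(\cdot+t)-g\|_1, \]
which tends to $0$ with $\delta$.
\end{proof}

\smallskip\noindent{\bf Lower bounds.}
We now prove the second half of Theorem~\ref{thm:modes}. Let $M=2m$ and $b=32M^2$. Let $u_l$ be the uniform distribution on $\{0,\dots,b^l-1\}$, and put
\[ g=\frac1M\sum_{l=1}^Mu_l,\qquad p=g*g . \]
Let $q$ be a mixture of $m$ unimodal distributions, and fix a mode of each component. The $M$ windows $[b^l/4,\,b^{l+1}/4)$, $l\in[M]$, are disjoint, so at least $m$ of them contain none of these modes. Fix such a window and write $L=b^l$. Let $x\in[L/4,L/2)$ and $y=x+L/2$.

If $i,i'<l$, then $u_i*u_{i'}$ vanishes at both $x$ and $y$. If $\max(i,i')\ge l$, then $u_i*u_{i'}$ is non-decreasing on $[0,L)$. Also $(u_l*u_l)(v)=(v+1)/L^2$ for $v\in[0,L)$. Hence
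\[ p(y)-p(x)\ge\frac1{2M^2L}. \]
The components of $q$ whose mode is below the window do not increase from $x$ to $y$. The remaining components are non-decreasing up to $bL/4$ and have total mass at most $1$, so their combined value at $y$ is at most $1/(bL/4-L)$. Hence
\[ q(y)-q(x)\le\frac8{bL}=\frac1{4M^2L}. \]
It follows that $|p(x)-q(x)|+|p(y)-q(y)|\ge1/(4M^2L)$. There are $L/4$ disjoint pairs $\{x,y\}$ in each of at least $m$ windows. So $\|p-q\|_1\ge m/(16M^2)=1/(64m)$, and $\dtv(p,q)\ge1/(128m)$. \qed

\section{Learning mixtures of structured sums}\label{sec:flat}

Applying Birg\'e's decomposition to each block of Theorem~\ref{thm:blocks} would give $O(\log(Nn)/\eps^2)$ bins. Here we remove both the dependence on $N$ and a factor $1/\eps$. The width enters only through the condition
\begin{equation}\label{eq:lyapunov}
\sum_i\E|X_i-\E X_i|^3\le n\sum_i\Var\,X_i,
\end{equation}
which every sum of width $n$ satisfies.

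\subsection{Constructing a flat decomposition.}
We first show that only a bounded number of the scales above $n$ matter, wherever the center is.

\begin{lemma}\label{lem:large}
Let $p$ be the distribution of a sum of independent integer variables that satisfy (\ref{eq:lyapunov}). Then for every $c\in\Z$,
\[ \sum_{s:\,2^s\ge n/2}p(A_s(c))^{1/4}\le C. \]
\end{lemma}
\begin{proof}
Let $\mu$ and $\sigma^2$ be the mean and variance of $p$. The case $\sigma=0$ is trivial. Otherwise the Berry--Esseen theorem shows that the distribution function of $p$ is uniformly within $Cn/\sigma$ of that of a normal variable with the same mean and variance. So $p(A_s(c))\le C2^s/\sigma$ whenever $2^s\ge n/2$.

At most three values of $s$ satisfy $2^{s-1}<|\mu-c|<2^{s+2}$. For every other $s$, the shell $A_s(c)$ is at distance at least $2^{s-1}$ from $\mu$, and Chebyshev's inequality gives $p(A_s(c))\le4\sigma^2/4^s$. Use the first bound for $2^s\le\sigma$ and the second for $2^s>\sigma$, and sum the two geometric series.
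\end{proof}

We keep the notation $f_j,c_j,\phi_j,f$ and the notion of a heavy index from Section~\ref{sec:modes}.

\begin{framed}
\noindent Procedure \textsc{Flat-Blocks}:

\noindent{\bf Input:} pieces $f_j$ and centers $c_j$ of a $K$-tame distribution; parameters $n\ge1$ and $m>K^2$

\smallskip\noindent For each heavy $j$ and each $s\ge0$, treat the $s$-th shell about $c_j$ as follows.
\begin{enumerate}
\item If $2^s\le m\phi_j$, cut all of its edges.
\item If $m\phi_j<2^s\le n$, $u$-subdivide it with $u=m\phi_j$.
\item Otherwise, $u$-subdivide it with $u=m\sqrt{e_s(f_j,c_j)}$.
\end{enumerate}
\end{framed}

\begin{theorem}[see Theorem~\ref{thm:flat-informal}]\label{thm:flat}
Let $p$ be a structured sum that satisfies (\ref{eq:lyapunov}) for some $n\ge1$, and let $0<\eps<1$. Then $p$ is $(\eps,O(\log(2+\eps n)/\eps))$-flat over any finite interval that contains its support.
\end{theorem}
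\begin{proof}
Run \textsc{Flat-Blocks} on the decomposition given by Theorem~\ref{thm:main}. For every set $A$ we have $f_j(A)\le\min\{\phi_j^2,p(A)\}\le\phi_j\,p(A)^{1/2}$. So Lemma~\ref{lem:variation}(b) and Lemma~\ref{lem:large} give
\begin{equation}\label{eq:tail}
\sum_j\sum_{s:\,2^s>n}\sqrt{e_s(f_j,c_j)}
\le C\sum_j\Big(\phi_j+\phi_j^{1/2}\sum_{s:\,2^s>n}p(A_{s-1}(c_j))^{1/4}\Big)\le C .
\end{equation}

We first count the cuts. Step~1 makes at most $4m\sum_j\phi_j=O(m)$ cuts, and Step~3 makes $O(m)$ by (\ref{eq:tail}). For a heavy $j$, the number of shells treated in Step~2 is at most
\[ 1+\log_2\Big(1+\frac n{m\phi_j}\Big)\le1+\log_2\Big(1+\frac nm\Big)+\log_2\Big(1+\frac1{\phi_j}\Big), \]
and each receives at most $6m\phi_j$ cuts. Since $\phi\log(1+1/\phi)\le C\sqrt\phi$, there are $O(m\log(2+n/m))$ cuts in all.

We now bound the error. Let $\pi(z)$ be a cut nearest to the edge $z$. We have $f(x)=\sum_z\nabla f(z)\one_{x>z}$. Moving each jump to its nearest cut gives the function $h(x)=\sum_z\nabla f(z)\one_{x>\pi(z)}$, which is constant on each block and satisfies
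\[ \|f-h\|_1\le\sum_{j\text{ heavy}}\ \sum_z|z-\pi(z)|\,|\nabla f_j(z)| . \]
Split the inner sum according to the shells about $c_j$. Since $m\phi_j\ge1$, Step~1 cuts both edges next to $c_j$, so Observation~\ref{obs:shell} applies.

The shells of Step~1 contribute nothing. Those of Step~2 contribute at most $2\sum_se_s(f_j,c_j)/(m\phi_j)\le8\phi_j/m$, by Lemma~\ref{lem:variation}(a). Each shell of Step~3 contributes at most $2\sqrt{e_s(f_j,c_j)}/m$. Summing over $j$, and using (\ref{eq:light}) and (\ref{eq:tail}), we obtain $\|p-h\|_1\le C/m$.

Intersect the blocks with the domain, and let $\bar p$ be obtained by averaging $p$ over each resulting interval. Averaging fixes the restriction of $h$ and does not increase the $L_1$ norm. Hence $\dtv(p,\bar p)\le\|p-h\|_1\le C/m$. Taking $m$ to be a large constant multiple of $1/\eps$ proves the theorem.
\end{proof}

\subsection{The learning algorithm.}\label{sec:learn}
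The learner does not need to find the pieces or the centers, since Theorem~\ref{thm:adls} uses only the existence of a good histogram. It is told a finite interval that contains the support. The length of this interval affects only the number of bits in a sample.

\begin{corollary}[see Theorem~\ref{thm:learn-informal}]\label{cor:learn}
Let $p$ be any distribution over a finite interval, and let $\mathrm{opt}$ be its total variation distance from the class of $k$-mixtures of structured sums of width $n$. Given $k$, $n$ and $\eps$, one can draw $O(k\log(2+\eps n)/\eps^3)$ samples from $p$ and compute, in time nearly linear in that number, a histogram distribution $h$ such that $\dtv(p,h)\le8\,\mathrm{opt}+\eps$ with probability at least $9/10$.
\end{corollary}
\begin{proof}
Let $\eta=\eps/17$, and choose a mixture $q$ in the class with $\dtv(p,q)\le\mathrm{opt}+\eta$. Flatten each component of $q$ by Theorem~\ref{thm:flat} with accuracy $\eta$. The resulting mixture is piecewise constant with $t=O(k\log(2+\eps n)/\eps)$ pieces, and its $L_1$ distance from $p$ is at most $2\,\mathrm{opt}+4\eta$. Theorem~\ref{thm:adls}, with parameters $t$ and $\eta$, returns a function within $L_1$ distance $8\,\mathrm{opt}+17\eta$ of $p$. Take its positive part and normalize, using (\ref{eq:normalize}). (If the positive part is zero, the claimed bound is at least $1$ and any output will do.)
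\end{proof}

\smallskip\noindent{\bf Unbounded summands.}
Suppose that the $X_i$ are unimodal with possibly infinite support. Assume, in the spirit of \cite{KSZ22}, that each has third absolute central moment at most $\beta$ and puts mass at most $1-\gamma$ on its mode. Two independent copies of $X_i$ differ with probability at least $\gamma$, so $\Var\,X_i\ge\gamma/2$. Condition each $X_i$ on a long enough interval. The sum changes by at most $\eps$, and (\ref{eq:lyapunov}) then holds with $n=1+4\beta/\gamma$. By Theorem~\ref{thm:flat}, the original sum is $2\eps$-close to a histogram with $O(\log(2+\beta/\gamma)/\eps)$ bins. After restricting the domain to the range of $O(1/\eps)$ preliminary samples, Theorem~\ref{thm:adls} learns it from $O(\log(2+\beta/\gamma)/\eps^3)$ samples.

\smallskip\noindent{\bf Lower bounds.}
To complete Theorem~\ref{thm:learn-informal}, we run the hypercube argument of \cite{Bir87a,DR19} with $k$ components. Let $1/n\le\eps\le1/100$, and put
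\[ b=\Big\lfloor\frac1{100\eps}\Big\rfloor,\qquad\eta=\frac1{4b},\qquad\ell=\Big\lfloor\log_2\Big(1+\frac n{2b}\Big)\Big\rfloor=\Omega(\log(2+\eps n)). \]
For $0\le s<\ell$ and $0\le i<b$, in lexicographic order, lay down a pair of adjacent bins, each of width $2^s$ and of height proportional to $2^{-s-i/b}$. This uses $2b(2^\ell-1)\le n$ points. Give each pair a bit. If the bit is $1$, multiply the heights of the two bins by $1+\eta$ and $1-\eta$ respectively. Since $(1+\eta)/(1-\eta)\le2^{1/b}$, the result is always non-increasing.

Take the uniform mixture of $k$ such distributions on disjoint intervals, with all $D=kb\ell$ bits independent and uniform. Each pair has mass between $1/(2D)$ and $2/D$. So changing one bit from $0$ to $1$ moves the mixture by at least $\eta/(2D)$ in $L_1$ distance, and by at most $2\eta^2/D$ in $\chi^2$ divergence, and hence in Kullback--Leibler divergence. Suppose that at most $D/(100\eta^2)$ samples are drawn. By Pinsker's inequality, the two sample distributions are within total variation distance $0.1$. Every guess of a given bit is then wrong with probability at least $0.45$.

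Given a hypothesis $h$, guess each bit by taking the alternative that is nearer to $h$ in $L_1$ distance on its pair of bins. Each wrong guess contributes at least $\eta/(4D)$ to the $L_1$ error of $h$. If $h$ is $\eps$-accurate, the fraction of wrong guesses is therefore at most $8\eps/\eta\le0.32$. A learner that succeeds with probability $9/10$ would make the expected fraction at most $0.42$, which is a contradiction. So every learner needs more than $D/(100\eta^2)=\Omega(k\log(2+\eps n)/\eps^3)$ samples. \qed

\smallskip
In view of Theorem~\ref{thm:adls}, the case $k=1$ also shows that the number of bins in Theorem~\ref{thm:flat-informal} is optimal when $\eps$ lies between $1/n$ and a small constant.

\section{Conclusions and future work}

Addition destroys unimodality, but the damage does not accumulate. Up to constant factors, any number of structured summands requires no more modes than two summands can require, and, for $\eps\geq1/n$, no more bins or samples than one.

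Two questions remain. For $\eps$ far below $1/n$ our sample bound is no longer optimal. The complexity of learning one sum then lies between $\Omega(n/\eps^2)$ \cite{DR19} and $\tilde O(n/\eps^2)$ \cite{DKS16}, and we have not determined the logarithmic factor. Also, our hypothesis is a histogram. We do not know whether one can efficiently find a succinct list of unimodal summands whose sum is close to the target.

\appendix

\section{Proof of Fact~\ref{fact:mhr}}\label{app:mhr}

This is the argument of \cite{BMP63}, with summation by parts in place of integration by parts. It suffices to treat two independent MHR variables $X$ and $Y$, with hazard rates $H_X$ and $H_Y$. Let $\bar Q(x)=\Pr[X+Y\ge x]$. The sum is MHR provided that $\bar Q(x-1)^2\ge\bar Q(x)\bar Q(x-2)$ for every $x$.

Fix $x$, and put $a(s)=\Pr[X\ge x-s]$ and $\alpha(s)=a(s)-a(s-1)$. Where $a(s)>0$, we have $\alpha(s)=H_X(x-s)a(s)$, and both $H_X(x-s)$ and $a(s+1)/a(s)$ are non-increasing in $s$. Hence for $s<u$,
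\[ w(s,u):=a(s+1)\alpha(u)-a(s)\alpha(u+1)\ge0; \]
when $a(s)=0$ this is trivial. The function $\Gamma(s,t)=a(s+1)a(t)-a(s)a(t+1)$ is antisymmetric, and $\Gamma(s,t)=\sum_{s<u\le t}w(s,u)$ for $s\le t$.

Let $Y'$ be an independent copy of $Y+1$, and write $g(s)=\Pr[Y=s]$ and $\bar G(s)=\Pr[Y\ge s]$. Then
\[ \bar Q(x-1)^2-\bar Q(x)\bar Q(x-2)=\E\,\Gamma(Y,Y')=\sum_{s<u}w(s,u)\big[g(s)\bar G(u-1)-g(s-1)\bar G(u)\big]. \]
If $\bar G(u)=0$, the bracket is clearly non-negative. Otherwise it equals
\[ \bar G(s-1)\bar G(u-1)\Big(H_Y(s)\big(1-H_Y(s-1)\big)-H_Y(s-1)\big(1-H_Y(u-1)\big)\Big), \]
which is non-negative because $H_Y$ is non-decreasing. \qed

\end{document}
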